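# Learning the Optimal Taxation Policy in Logit Matching Markets from a Sparse Match Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policymaker who knows the population table of matches between types can compute the regional taxes and subsidies that meet distributional constraints at the least loss of surplus. Observed tables, however, can be mostly empty. We determine how well this policy can be learned from one sparse table when the joint surplus has no parametric form. We assume transferable utility, logit tastes, Poisson cell counts, a fixed number of regions, a bounded optimal tax, and that at least a fixed share of every doctor type is unmatched. With $N$ observations and $K\le N\log N$ types, the minimax regret (lost surplus plus constraint violations) is of exact order $\sqrt N+K/\log N$. If every type has a sufficiently large multiple of $\log N$ expected observations, regret $O(\sqrt N)$ is attainable however many cells are empty. With $o(\log N)$ observations per type, worst-case regret is $N^{1-o(1)}$. The upper bounds also cover the welfare gain from replacing caps with optimal subsidies, provided capacities change by bounded factors and only at hospitals with at least a fixed share of vacancies.

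**JEL Classification Codes:** C13; C44; C78; D47; H20.

**Keywords:** Matching with Distributional Constraints; Subsidies; Sparse Data; Minimax Regret; Polynomial Approximation.

## 1 Introduction

Regulators of matching markets often want more matches in underserved regions. They can cap positions elsewhere, as Japan does for medical residents, or they can tax and subsidize matches. Ikegami, Iwasaki, Matsushita and Okumura (2022), henceforth IIMO, show that regional taxes and subsidies attain the best outcome consistent with regional floors and caps. They also show that the optimal policy can be computed from the table of matches between observable types.

That guarantee treats the population table as known. In IIMO's data for 2017, 8,530 matches are spread over 78 schools and 1,025 hospitals, so at least 89% of the cells are empty. The usual inversion formula assigns a surplus of $-\infty$ to an empty cell. No better formula can recover the surplus cell by cell, because a cell with a tiny mean can be doubled without detection. IIMO therefore specify utilities as polynomials in covariates. This leaves open whether such a restriction is needed, and how much aggregate data the design of a policy requires.

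We answer both questions under the logit tastes and Poisson sampling that IIMO use in their application. Let $N$ bound the expected number of observations and let $K$ be the number of types. Suppose that the number of regions is fixed, the optimal tax is bounded, and at least a fixed share of each school's doctors is unmatched. Define the regret of a policy as its lost surplus plus its violations of the regional constraints. For $K\le N\log N$, the minimax expected regret is of order

$$\sqrt N+\frac{K}{\log N}$$

(Theorem 2). The number of unknown surplus parameters, which can be of order $K^2$, does not enter. Regret per observation can vanish even when there are more types than observations. For fixed capacities, it can be made to vanish uniformly if and only if $K=o(N\log N)$, and this statement needs no lower bound on the unmatched shares (Corollary 1).

Only types with $O(\log N)$ expected observations contribute to the second term. Once every type has a large enough multiple of $\log N$ observations, the parametric rate $\sqrt N$ is attainable. The logarithm is necessary: with $o(\log N)$ observations per type, worst-case regret is $N^{1-o(1)}$, even if the size of every type is known (Theorem 3). The upper bounds come from an estimator of counterfactual regional counts and social surplus (Theorem 1). It also handles bounded changes in the capacities of hospitals with a fixed share of vacancies, and so applies to the comparison of caps with subsidies.

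The difficulty is that a counterfactual depends on the table through $K$ coupled nonlinear equilibrium conditions. We connect the status quo to the new equilibrium through a family of damped equilibria, with one damping parameter for large types and one for small types. This family extends to a complex neighborhood whose width does not depend on $K$. Truncating its expansion gives a polynomial in the table of degree $O(\log N)$, which can be estimated without bias. The stability of equilibrium then bounds the variance.

The results concern rates. We have not optimized the constants, and we make no claim about the estimator's running time or its performance at the size of the Japanese market.

**Related literature.** Matching with regional constraints was introduced by Kamada and Kojima (2015). IIMO study it in the transferable utility framework of Choo and Siow (2006) and Galichon and Salanié (2022). The estimators of Galichon and Salanié (2024) take the set of types as fixed, and Chiappori, Nguyen and Salanié (2026) warn that small cells make surplus estimates fragile.

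Writing a counterfactual in terms of the baseline table is the "exact hat algebra" of Dekle, Eaton and Kortum (2008); Chen, Choo, Galichon and Weber (2021) give a version for matching. Dingel and Tintelnot (2025) show that this procedure overfits sparse commuting tables, and they recommend a low-dimensional model or a smoothed table. Sanders (2026) develops an empirical Bayes approach. To our knowledge, no minimax rate was available for such counterfactuals without a low-dimensional structure or a prior. Related incidental parameter problems are studied by Jochmans and Weidner (2019), Kline, Saggio and Sølvsten (2020), and Bonhomme, Jochmans and Weidner (2024).

We build on the polynomial approximation method of Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Jiao, Venkat, Han and Weissman (2015), and Wu and Yang (2016, 2019). Valiant and Valiant (2011) found the logarithmic saving in sample size for entropy and support size. These papers treat sums of explicit functions of single coordinates, whereas our target is defined implicitly on an arbitrary network. Kong and Valiant (2018) use polynomial approximation for a functional involving a matrix inverse. Truncating a Taylor series after mapping a disc into a neighborhood of a segment is an idea we take from Barvinok (2016). Our lower bounds adapt the moment-matching construction of Wu and Yang. The main new argument is the upper bound.

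## 2 Model

**Matching market.** Let $X$ be a finite set of schools (doctor types) and $Y$ a finite set of hospitals (slot types). Put $V=X\cup Y$ and $K=|V|$. Hospital $y$ lies in region $z(y)\in\{1,\dots,L\}$.

A *cell* $e$ is either a pair $xy$ or the unmatched cell $v0$ of a type $v$. We write $e\ni v$ if cell $e$ involves type $v$. A *table* $\nu=(\nu_e)_e$ has margins $n_v(\nu)=\sum_{e\ni v}\nu_e$. The joint surplus of a pair of types is $\Phi_{xy}\in[-\infty,\infty)$.

**Assumption 1 (Logit Tastes).** Individual surplus is additively separable, and the taste shocks on both sides are independent centered standard Gumbel variables.

Taxes and surplus are thus measured in units of the Gumbel scale. The social surplus of a table is

$$\mathcal W(\nu)=\sum_{x,y}\nu_{xy}\Phi_{xy}-\sum_{v}\sum_{e\ni v}\nu_e\log\frac{\nu_e}{n_v(\nu)} .$$

A taxation policy $w\in\mathbb R^L$ charges $w_z$ to each match in region $z$; negative values are subsidies. For given margins, the *aggregate equilibrium* maximizes $\mathcal W(\nu)-\sum_{x,y}w_{z(y)}\nu_{xy}$. It is the unique table with those margins that satisfies

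$$\nu_{xy}^2=\nu_{x0}\,\nu_{y0}\,e^{\Phi_{xy}-w_{z(y)}}\quad\text{for all }x,y\tag{1}$$

(Choo and Siow 2006; Galichon and Salanié 2022).

The *status quo* $\mu$ is the equilibrium under $w=0$, and $n_v=n_v(\mu)$. Every nonnegative table with positive unmatched cells is the status quo of exactly one market. We therefore take $\mu$ as the unknown parameter.

**Caps, taxes and regional constraints.** Tightening or lifting the caps on positions multiplies the capacity of hospital $y$ by a given factor $\kappa_y$. We set $\kappa_x=1$ for schools; $\kappa\equiv1$ is a pure tax reform. Let $\mu(w)$ be the equilibrium under $w$ with margins $\kappa_vn_v$. Define the regional counts and the gain over the status quo by

$$R_z(w)=\sum_{y:\,z(y)=z}\ \sum_x\mu_{xy}(w),\qquad W(w)=\mathcal W(\mu(w))-\mathcal W(\mu).$$

Region $z$ has a floor $\underline o_z$ and a cap $\bar o_z$. A policy $w^*$ is *optimal* if, for every $z$, the count $R_z(w^*)$ lies in $[\underline o_z,\bar o_z]$, equals $\bar o_z$ when $w^*_z>0$, and equals $\underline o_z$ when $w_z^*<0$. Then $\mu(w^*)$ maximizes social surplus subject to the regional constraints (IIMO, Theorem 1). The *regret* of a policy $w$ is

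$$\operatorname{Reg}(w)=\big(W(w^*)-W(w)\big)^++\sum_z\Big[(\underline o_z-R_z(w))^++(R_z(w)-\bar o_z)^+\Big].$$

**Data.** Fix $\delta\in(0,1/2]$ and $B>0$, and let $N\ge3$.

**Assumption 2 (Poisson Sampling).** The policymaker observes independent counts $\hat\mu_e\sim\operatorname{Poisson}(\mu_e)$, and $\sum_e\mu_e\le N$.

**Assumption 3 (Outside Options).** $\mu_{v0}\ge\delta n_v$ for every school, and for every hospital with $\kappa_v\ne1$.

**Assumption 4 (Bounded Policies).** (a) $|\log\kappa_y|\le B$ for all $y$. (b) There is an optimal policy in $[-B,B]^L$.

Equilibrium is homogeneous of degree one in $\mu$, so Assumption 2 also covers a sample from a larger population. Assumption 3 restricts means and not realized counts. It puts no bound on vacancies at hospitals whose capacity is unchanged.

A *rule* is a possibly randomized map from the observed table to a policy $\hat w$. It may use the types, the regions, the regional constraints and $(\kappa,N,\delta,B)$. It does not know $\mu$ or its margins. Throughout, $c$ and $C$ denote positive constants that depend only on $(\delta,B,L)$.

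## 3 Theoretical Results

### 3.1 Preliminary Results

For $\theta\in\mathbb R^V$, define

$$f_{xy}=e^{\theta_x+\theta_y},\qquad f_{x0}=e^{2\theta_x},\qquad f_{y0}=e^{2\theta_y+w_{z(y)}} .$$

By (1), $\mu_e(w)=\mu_ef_e(\theta(w),w)$, where $\theta(w)$ is the unique solution of

$$\sum_{e\ni v}\mu_e\big(f_e(\theta,w)-\kappa_v\big)=0\quad\text{for all }v\in V.\tag{2}$$

Substituting (1) into $\mathcal W$ gives

$$W(w)=w\cdot R(w)+\sum_v\kappa_vn_v\log\frac{\kappa_v}{f_{v0}}+\sum_{y}(\kappa_y-1)\,n_y\log\frac{n_y}{\mu_{y0}}.\tag{3}$$

We call $\sum_e\mu_eF_e(\theta(w),w)$ a *local statistic* if each $F_e$ is a known entire function of $w$ and $(\theta_v)_{v\in e}$, bounded on bounded sets uniformly over cells and markets. Each $R_z$ is a local statistic, and so are the first two terms of (3).

### 3.2 Evaluation of Policies

**Theorem 1.** *There are constants $A$ and $C$, depending only on $(\delta,B,L)$, and estimators $\hat R(w)$ and $\hat W(w)$, continuous in $w$, with the following property. In every market satisfying Assumptions 1–3 and 4(a),*

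$$\mathbb E\sup_{w\in[-B,B]^L}\Big(\|\hat R(w)-R(w)\|_1+|\hat W(w)-W(w)|\Big)\le C\Big(\sqrt N+\frac{K_{\rm thin}}{\log N}\Big),$$

*where $K_{\rm thin}$ is the number of types with $n_v\le A\log N$.*

*Proof.* Section 4 constructs the estimators. See Appendix A.3 for the bound. ∎

The estimators do not need to know which types are thin. The pair cells are subject to no lower bound and to no smoothness, rank or connectivity condition.

### 3.3 Design of Policies

**Theorem 2.**

1. *There is a rule such that, in every market satisfying Assumptions 1–4,*
$$\mathbb E\operatorname{Reg}(\hat w)\le C\big(\sqrt N+K_{\rm thin}/\log N\big).$$
*The optimal gain $W(w^*)$ can be estimated with expected absolute error obeying the same bound.*

2. *Let $N$ be sufficiently large and $2\le K\le N\log N$. For every rule, there is a market with at most $K$ types satisfying Assumptions 1–4 in which*
$$\mathbb E\operatorname{Reg}(\hat w)\ge c\big(\sqrt N+K/\log N\big).$$
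*This holds with $\kappa\equiv1$ and all hospitals in one region that has only a floor.*

*Proof.* See Appendices A.4 and A.5. ∎

When the status quo is a capped market and $\kappa$ restores the removed positions, $W(w^*)$ is the gain from replacing caps with the optimal subsidy. This is IIMO's main empirical quantity. They set the floors equal to the status quo counts. Estimating those floors by the observed regional totals leaves part 1 unchanged (Appendix A.4).

The threshold for learning the policy at all does not depend on Assumption 3.

**Corollary 1.** *Let $\kappa\equiv1$, and consider all markets with at most $K_N$ types that satisfy Assumptions 1, 2 and 4. There are rules with worst-case expected regret $o(N)$ if and only if $K_N=o(N\log N)$.*

*Proof.* See Appendix A.6. ∎

### 3.4 How Many Observations per Type Are Needed

By Theorem 2, regret $O(\sqrt N)$ is attainable when all margins exceed $A\log N$. Below the logarithmic scale, regret per observation cannot be guaranteed to fall at any polynomial rate.

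**Theorem 3.** *Let $1\le d_N=o(\log N)$ and $\epsilon>0$. For all sufficiently large $N$ and every rule, there is a market satisfying Assumptions 1–4, with $\kappa\equiv1$ and $n_v=d_N$ for every $v$, in which $\mathbb E\operatorname{Reg}(\hat w)\ge N^{1-\epsilon}$. The rule may know the margins.*

*Proof.* See Appendix A.5. ∎

## 4 Estimation Strategy

We construct the estimator of a local statistic. Assigning each observation at random to one of two halves gives two independent Poisson tables with mean $\mu/2$. By homogeneity, we may rename $\mu/2$ as $\mu$ and double the final estimate.

### 4.1 First Step

Let $\hat n_v$ be the margins of the first table, and put $\Lambda=A_0\log N$ for a large constant $A_0$. Classify the types as thick or thin:

$$V_+=\{v:\hat n_v\ge2\Lambda\},\qquad V_-=V\setminus V_+ .$$

### 4.2 Second Step

Introduce variables $\nu_e$ that stand for $\mu_e$. For thin types, introduce variables $g_{ve}$ that stand for the shares $\mu_e/n_v$. Consider the damped system

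$$\begin{aligned}\theta_v&=\zeta\Big[\theta_v-\sum_{e\ni v}\frac{\nu_e}{\hat n_v}\big(f_e(\theta,w)-\kappa_v\big)\Big]&&(v\in V_+),\\ \theta_v&=\xi\sum_{e\ni v}g_{ve}\big[\theta_v-f_e(\theta,w)+\kappa_v\big]&&(v\in V_-),\end{aligned}\tag{4}$$

and put $S(\zeta,\xi;\nu,g)=\sum_e\nu_eF_e(\theta,w)$. At $\zeta=\xi=0$ the solution is $\theta=0$. At $\zeta=\xi=1$ and the true $(\nu,g)$, the system is equivalent to (2). The estimates $\hat n_v$ serve only as step sizes, so their errors do not move that solution.

Let $\Omega$ be the open $r_1$-neighborhood of $[0,1]$ in $\mathbb C$, for a small constant $r_1$. The Riemann mapping theorem gives a conformal map $\chi$ from the unit disc onto $\Omega$ with $\chi(0)=0$ and, after a rotation, $\chi(q)=1$ for some $q\in(0,1)$.

System (4) determines $\theta$ recursively as a formal power series in $(\zeta,\xi)$. Write

$$S(\chi(u_1),\chi(u_2);\nu,g)=\sum_{k,l\ge0}S_{kl}(\nu,g)\,u_1^ku_2^l .$$

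In (4), each $\nu_e$ is multiplied by $\zeta$ and each $g_{ve}$ by $\xi$. Hence $S_{kl}$ is a polynomial of degree at most $k+1$ in $\nu$ and at most $l$ in $g$. Its coefficients are entire in $w$ and do not involve the unknown $\mu$. Set

$$k_0=\Big\lceil\frac{\log N}{\log(1/q)}\Big\rceil,\qquad l_0=\Big\lceil\frac{2\log\log N}{\log(1/q)}\Big\rceil,\qquad P_l=\sum_{k\le k_0}q^kS_{kl}.$$

It remains to replace the shares by polynomials. Let $T_D$ be the Chebyshev polynomial of degree $D\ge2$, and define $\gamma_D$ by

$$1-\lambda\gamma_D(\lambda)=\frac{1-T_D(1-2\lambda)}{2D^2\lambda}.$$

At $\lambda=\sin^2\phi$, the right side is the Fejér kernel $\sin^2(D\phi)/(D^2\sin^2\phi)$. It is a polynomial in $\lambda$ that equals one at zero. So $\gamma_D$ is a polynomial of degree $D-2$, and

$$0\le1-\lambda\gamma_D(\lambda)\le\min\{1,\,1/(D^2\lambda)\}\quad\text{for }0<\lambda\le1.\tag{5}$$

For $1\le l\le l_0$, put

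$$D_l=\Big\lfloor\frac{\log N}{30\,l}\Big\rfloor,\qquad g^{(l)}_{ve}(\nu)=\frac{\nu_e}{4\Lambda}\,\gamma_{D_l}\Big(\frac{n_v(\nu)}{4\Lambda}\Big),\qquad Q_l(\nu)=P_l\big(\nu,g^{(l)}(\nu)\big).$$

Put $Q_0=P_0$, which does not depend on $g$. Terms with larger $l$ use a cruder approximation, but they also receive the smaller weight $q^l$.

For a polynomial $Q$, let $\hat Q$ be obtained by replacing each power $\nu_e^j$ with $\hat\mu_e(\hat\mu_e-1)\cdots(\hat\mu_e-j+1)$, using the second table. The estimator is

$$\hat S(w)=\sum_{l=0}^{l_0}q^l\hat Q_l ,\tag{6}$$

with its real part truncated to an interval $[-CN,CN]$ known to contain the target.

## 5 Conclusion

Under Assumptions 1–4, the optimal regional policy can be learned without a parametric model of the joint surplus. The attainable accuracy is governed by the number of thin types. Logarithmically many observations per type are necessary and sufficient for the parametric rate.

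Several questions remain. Our lower bounds use as many schools as hospitals, and the term $K/\log N$ uses unknown margins, so sharper rates may hold for particular shapes of market or with known margins. We take the Poisson model as given and do not bound the difference between a finite stable matching and its aggregate equilibrium. Finally, the reduction to (2) relies on logit tastes.

## A Omitted Proofs

### A.1 Stability of Damped Equilibria

Assumptions 3 and 4(a) hold throughout this subsection. For a parameter $p=(b,a,w)$, consider the system

$$\Psi_v(\theta;p):=b_v\theta_v+\sum_{e\ni v}a_{ve}\big(f_e(\theta,w)-\kappa_v\big)=0\quad(v\in V).\tag{7}$$

Call $p$ a *base point* if $w\in[-B,B]^L$ and $a_{ve}=t_v\mu_e/n_v$, where $b_v,t_v\ge0$ and $\frac12\le b_v+t_v\le2$.

Put $\sigma_{xy}(h)=h_x+h_y$ and $\sigma_{v0}(h)=2h_v$. Then $\Psi(\theta';p)-\Psi(\theta;p)=J(\theta'-\theta)$, where

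$$(Jh)_v=b_vh_v+\sum_{e\ni v}a_{ve}\,\varphi_e\,\sigma_e(h)\tag{8}$$

and $\varphi_e$ is the average of $f_e(\cdot,w)$ over the segment from $\theta$ to $\theta'$. Let

$$M=B+\tfrac12\log(1/\delta),\qquad\Gamma=e^{2M+B},\qquad\|h\|_n=\sum_vn_v|h_v| .$$

**Lemma A.1.** *Let $p$ be a base point.*

*(a) System (7) has a unique real solution, and it satisfies $\|\theta\|_\infty\le M$.*

*(b) For any numbers $\varphi_e\in[1/\Gamma,\Gamma]$, the operator (8) is invertible. Its inverse has operator norm at most $C$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_n$.*

*Proof.* (a) If $t_v=0$, then $\theta_v=0$. In the remaining coordinates, (7) is the first-order condition for minimizing

$$\sum_{v:\,t_v>0}\Big(\frac{b_vn_v}{2t_v}\theta_v^2+\frac12\mu_{v0}f_{v0}-\kappa_vn_v\theta_v\Big)+\sum_{x,y}\mu_{xy}f_{xy}.$$

This function is strictly convex and coercive, so there is a unique solution.

Let $\bar f_v=\sum_{e\ni v}\mu_ef_e/n_v$. By (7), $\theta_v>0$ implies $\bar f_v\le\kappa_v$, and $\theta_v<0$ implies $\bar f_v\ge\kappa_v$. Put $\underline\theta=\min_x\theta_x$.

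- If $\theta_x>0$, then $\delta e^{2\theta_x}\le1$. Hence $\theta_x\le M-B$ for every school.
- If $\theta_y<0$, some cell of $y$ has $f_e\ge e^{-B}$. With the previous bound, this gives $\theta_y\ge-M$.
- If $\theta_y>0$ and $\kappa_y\ne1$, then $\delta e^{2\theta_y-B}\le e^B$, so $\theta_y\le M$.
- If $\theta_y>0$ and $\kappa_y=1$, some cell of $y$ has $f_e\le1$, so $\theta_y\le\max\{B/2,-\underline\theta\}$.

Thus $\theta_y\le\max\{M,-\underline\theta\}$ for every hospital. Suppose $\underline\theta<-M$. At a school attaining $\underline\theta$, every $f_{xy}\le1$ and $f_{x0}<1$. Then $\bar f_x<1$, which contradicts $\theta_x<0$. This proves (a).

(b) Write $J=\operatorname{diag}(b)+\operatorname{diag}(t)H$, where $(Hh)_v=\sum_{e\ni v}\mu_e\varphi_e\sigma_e(h)/n_v$. Each diagonal entry of $J$ is at least $1/(2\Gamma)$.

The off-diagonal entries of row $v$ are nonnegative and sum to $t_v\pi_v$, where $\pi_v=\sum_{e\ni v,\,e\ne v0}\mu_e\varphi_e/n_v\le\Gamma$. The diagonal entry is at least $t_v\pi_v$, and for a school it is at least $t_v(\pi_v+2\delta/\Gamma)$. So $Jh=h'$ implies

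$$\max_y|h_y|\le2\Gamma\|h'\|_\infty+\max_x|h_x|,\qquad\max_x|h_x|\le2\Gamma\|h'\|_\infty+\frac{\Gamma^2}{\Gamma^2+2\delta}\max_y|h_y|.$$

This gives invertibility and the bound for $\|\cdot\|_\infty$.

The operator $H$ is self-adjoint for the inner product with weights $n_v$, and its $\|\cdot\|_\infty$ operator norm is at most $2\Gamma$. The adjoint of $J$ is $J^*=\operatorname{diag}(b)+H\operatorname{diag}(t)$. Suppose $J^*h=h'$. With products taken coordinatewise,

$$J(th)=th',\qquad bh=h'-H(th).$$

Both $th$ and $bh$ are therefore bounded by $C\|h'\|_\infty$. Since $b+t\ge\frac12$, so is $h$. Duality gives the bound for $\|\cdot\|_n$. ∎

We next allow $b_v$, $a_{ve}$ and $\theta_v$ to lie in a Banach algebra $\mathbb A$, and $w$ to be complex. Here $\mathbb A$ is either $\mathbb C$ or the *Wiener algebra* of power series $\sum_\alpha c_\alpha s^\alpha$ in variables $s=(s_e)_e$, with norm $\sum_\alpha|c_\alpha|$. We write $|\cdot|$ for either norm, and put $|p|_v=|b_v|+\sum_{e\ni v}|a_{ve}|$.

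Say that $p$ is *$r$-close* to a base point $p^0$ if $\|w-w^0\|_\infty<r$ and $|p-p^0|_v<r$ for all $v$. Call $p$ *admissible* if it is $r$-close to some base point. Call it *regular* if that base point can be chosen so that also $|a_{ve}-a^0_{ve}|\le r\mu_e/n_v$ for all $v$ and $e\ni v$.

**Lemma A.2.** *For a sufficiently small constant $r\in(0,1]$, each admissible $p$ can be assigned a solution $\theta(p)$ of (7), with $\|\theta(p)\|_\infty\le M+1$, so that the following hold.*

*(a) For $\mathbb A=\mathbb C$, the map $\theta(\cdot)$ is holomorphic and gives the real solution at base points. For the Wiener algebra, $\theta(p)(s)=\theta(p(s))$ on the unit polydisc.*

*(b) If $p$ is regular, $p'$ is admissible, and they have the same $w$, then*

$$\|\theta(p)-\theta(p')\|_n\le C\sum_vn_v|p-p'|_v .$$

*Proof.* The operator norms in Lemma A.1(b) are maxima of absolute row sums and of weighted absolute column sums. The same bounds therefore hold on $\mathbb A^V$.

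(a) Fix a base point $p^0$, with solution $\theta^0$ and Jacobian $J^0$. Let $p$ be $2r$-close to $p^0$, and consider the map $\theta\mapsto\theta-(J^0)^{-1}\Psi(\theta;p)$ on the ball $\|\theta-\theta^0\|_\infty\le\varepsilon\le1$. By (8) and Lemma A.1, it has Lipschitz constant at most $C(\varepsilon+r)$ and moves $\theta^0$ by at most $Cr$.

Choose $\varepsilon$ small and then $r$ much smaller. The map is a contraction of the ball, so (7) has exactly one solution there, and that solution is within $Cr$ of $\theta^0$. It is the uniform limit of the iterates started at $\theta^0$. Hence it is holomorphic in scalar $p$, is real for real $p$, and commutes with evaluation at $s$.

Suppose $p$ is $r$-close to two base points $p^0$ and $p^1$. Then $p^1$ is $2r$-close to $p^0$, so its unique real solution is within $Cr$ of $\theta^0$. The solution for $p$ constructed from $p^1$ is thus within $2Cr<\varepsilon$ of $\theta^0$. The two constructions agree, and $\theta(p)$ is well defined.

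(b) Write $\theta=\theta(p)$ and $\theta'=\theta(p')$. With $J$ formed from $p$ as in (8),

$$J(\theta'-\theta)=\Psi(\theta';p)-\Psi(\theta';p').$$

Coordinate $v$ of the right side has norm at most $C|p-p'|_v$.

Both $\theta$ and $\theta'$ are within $Cr$ of points of $[-M,M]^V$. So each $\varphi_e$ is within $Cr$ of a number in $[1/\Gamma,\Gamma]$. Form $\tilde J$ from these numbers and the base point at which $p$ is regular. Regularity gives

$$\big|((J-\tilde J)h)_v\big|\le Cr\Big(|h_v|+\sum_{e\ni v}\frac{\mu_e}{n_v}|\sigma_e(h)|\Big).$$

Summing with weights $n_v$ yields $\|(J-\tilde J)h\|_n\le Cr\|h\|_n$. For small $r$, Lemma A.1(b) then implies $\|h\|_n\le C\|Jh\|_n$. Take $h=\theta'-\theta$. ∎

### A.2 Variance of a Polynomial Estimator

**Lemma A.3.** *Let $Q$ be a polynomial of degree at most $d$. Let $r_1>0$ and $\rho\ge2d/r_1$. Suppose that*

*(i) $Q$ evaluated at $\nu_e=\mu_e(1+r_1s_e)$ has Wiener norm at most $M_1$;*

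*(ii) $|Q(\mu+h)-Q(\mu)|\le M_2\,\rho$ for all complex $h$ with $\|h\|_1\le\rho$.*

*Then $\mathbb E\hat Q=Q(\mu)$ and $\mathbb E|\hat Q-Q(\mu)|^2\le M_1M_2/r_1$.*

*Proof.* Write $Q(\mu+h)=\sum_\alpha c_\alpha h^\alpha$. The estimators of the powers $(\nu_e-\mu_e)^j$ have exponential generating function $e^{-t\mu_e}(1+t)^{\hat\mu_e}$. The product of its values at $t$ and $t'$ has expectation $e^{\mu_ett'}$. These estimators are therefore orthogonal, with second moments $j!\,\mu_e^j$. By independence across cells, $\hat Q$ is unbiased and

$$\mathbb E|\hat Q-Q(\mu)|^2=\sum_{\alpha\ne0}\alpha!\,|c_\alpha|^2\mu^\alpha\le M_1\max_{\alpha\ne0}\ \alpha!\,|c_\alpha|\,r_1^{-|\alpha|}.$$

Fix $\alpha$ with $|\alpha|=j\in[1,d]$. Apply Cauchy's inequality with radius $\rho\alpha_e/j$ in each coordinate where $\alpha_e>0$. Since $\alpha_e!\le\alpha_e^{\alpha_e}$, condition (ii) gives $\alpha!|c_\alpha|\le M_2\rho(j/\rho)^j$. Hence

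$$\alpha!\,|c_\alpha|\,r_1^{-j}\le\frac{M_2}{r_1}\,j\Big(\frac{j}{\rho r_1}\Big)^{j-1}\le\frac{M_2}{r_1}\,j\,2^{1-j}\le\frac{M_2}{r_1}.\qquad∎$$

### A.3 Proof of Theorem 1

We have $\sum_vn_v\le2N$. By Lemma A.1(a), equation (3) and Assumption 3, every target is at most $CN$ in absolute value. The zero estimator therefore suffices if $N$ is bounded. It also suffices if $K>N^2$, because then $K_{\rm thin}\ge N^2-2N$. So assume that $N$ is large and $K\le N^2$. In particular, $D_l\ge\max\{2,\log N/(60l)\}$ for $1\le l\le l_0$.

Set $r_1=r/10$, which fixes $q$. Each $Q_l$ has degree at most $d=k_0+1+(\log N)/30$. Choose $A_0\ge24$ so large that $\rho:=r_1\Lambda$ is at least $2d/r_1$. Put $A=8A_0$, which allows for the halving in Section 4.

**Step 1: classification.** Consider the event

$$\tfrac12\le n_v/\hat n_v\le2\ \text{ for }v\in V_+,\qquad n_v\le4\Lambda\ \text{ for }v\in V_- .$$

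A type with $n_v<\Lambda$ can violate it only if $\hat n_v\ge2\Lambda$. Any other type can violate it only if $\hat n_v\notin[n_v/2,2n_v]$. By Chernoff bounds, the event fails with probability at most $2Ke^{-\Lambda/8}\le2/N$. Because the estimator is truncated, failure adds $O(1)$ to the expected error.

Condition on a first table in this event. Then thick types have $n_v\ge\Lambda$, and

$$|V_-|\le K_{\rm thin},\qquad n_-:=\sum_{v\in V_-}n_v\le4\Lambda|V_-| .$$

**Step 2: bounds on the coefficients.** Let $\zeta,\xi\in\Omega$, and let $w$ lie in the open complex $r$-neighborhood of $[-B,B]^L$. System (4) is (7) with

$$(b_v,a_{ve})=\Big(1-\zeta,\ \frac{\zeta\nu_e}{\hat n_v}\Big)\ \text{ on }V_+,\qquad(b_v,a_{ve})=\Big(1-\xi\sum_{e'\ni v}g_{ve'},\ \xi g_{ve}\Big)\ \text{ on }V_- .$$

For $\eta\in[0,1]^{V_-}$, put $g^\eta_{ve}=\eta_v\mu_e/n_v$. At $(\nu,g)=(\mu,g^\eta)$, with $\zeta,\xi\in[0,1]$ and $w\in[-B,B]^L$, this parameter is a base point. Compare a general parameter with the base point given by the nearest such $(\zeta,\xi,w)$. The parameter is admissible if, for some $\eta$,

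$$\sum_{e\ni v}|\nu_e-\mu_e|\le r_1n_v\ \text{ on }V_+,\qquad\sum_{e\ni v}|g_{ve}-g^\eta_{ve}|\le r_1\ \text{ on }V_-,\tag{9}$$

since each row then differs by at most $7r_1<r$. It is regular if

$$|\nu_e-\mu_e|\le r_1\mu_e\ \text{ for all }e,\qquad|g_{ve}-g^\eta_{ve}|\le r_1\mu_e/n_v\ \text{ on }V_- .\tag{10}$$

For scalar $(\nu,g)$ satisfying (9), Lemma A.2 makes $S$ holomorphic on $\Omega^2$. Its Taylor series at the origin is the formal series of Section 4, because the solution satisfies the recursion (4).

Under (10), in either algebra, $|S|\le CN$. Setting $\xi=0$ changes only the thin rows, each by at most $C$. Lemma A.2(b) and the locality of $F_e$ then give $|S(\zeta,\xi;\nu,g)-S(\zeta,0;\nu,g)|\le Cn_-$.

For scalar $(\nu,g)$ satisfying (9), and any $\eta'\in[0,1]^{V_-}$, the same lemma bounds $|S(\zeta,\xi;\nu,g)-S(\zeta,\xi;\mu,g^{\eta'})|$ by the right side of (12) below.

Cauchy's integral formula in $(u_1,u_2)$, on circles with radii tending to one, transfers these bounds to each $S_{kl}$. In the Wiener algebra we apply it to each coefficient in $s$ and use the triangle inequality. Since $\sum_kq^k<\infty$, the bounds also hold for $P_l$:

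$$|P_0|\le CN,\qquad|P_l|\le Cn_-\ \ (l\ge1)\qquad\text{under (10)};\tag{11}$$

$$|P_l(\nu,g)-P_l(\mu,g^{\eta'})|\le C\Big(\|\nu-\mu\|_1+\sum_{v\in V_-}n_v\sum_{e\ni v}|g_{ve}-g^{\eta'}_{ve}|\Big)\qquad\text{under (9)}.\tag{12}$$

**Step 3: bias.** For $w\in[-B,B]^L$, the target is $S(1,1;\mu,g^{\mathbf 1})=\sum_{k,l}q^{k+l}S_{kl}(\mu,g^{\mathbf 1})$. Dropping the terms with $k>k_0$ or $l>l_0$ changes it by at most

$$CNq^{k_0}+Cn_-q^{l_0}\le C\big(1+|V_-|/\log N\big).$$

By (5), $g^{(l)}(\mu)=g^\eta$ for some $\eta\in[0,1]^{V_-}$ with $n_v(1-\eta_v)\le4\Lambda/D_l^2$. By (12), replacing $g^{\mathbf 1}$ with $g^{(l)}(\mu)$ in each $P_l$ costs at most

$$C\sum_{l=1}^{l_0}q^l\,|V_-|\,\frac{\Lambda\,l^2}{\log^2N}\le\frac{C|V_-|}{\log N}.$$

So the bias of (6) is at most $C(1+|V_-|/\log N)$, uniformly in $w$.

**Step 4: variance.** For $Q_0$, bounds (11) and (12) give the hypotheses of Lemma A.3 with $M_1=CN$ and $M_2=C$. Hence $\hat Q_0$ has variance at most $CN$.

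Now fix $l\ge1$ and write $D=D_l$. All roots of $T_D(1-2\lambda)$ are positive, so its absolute coefficients sum to $T_D(3)\le6^D$. Therefore $|\gamma_D(\lambda)|\le12^D$ and $|\gamma_D'(\lambda)|\le D\,12^D$ whenever $|\lambda|\le2$, in either algebra. Put

$$g^0=g^{(l)}(\mu),\qquad\Delta=g^{(l)}(\nu)-g^0,\qquad\tau_0=r_1\,24^{-D}.$$

The expression $P_l(\nu,g^0+\tau\Delta)$ is a polynomial of degree at most $l$ in $\tau\in\mathbb C$, and it equals $Q_l(\nu)$ at $\tau=1$. By Cauchy's inequality, the norm at $\tau=1$ of any such polynomial is at most $2\tau_0^{-l}$ times its maximum on $|\tau|\le\tau_0$.

*Condition (i).* Let $\nu_e=\mu_e(1+r_1s_e)$. For thin types, $|n_v(\nu)|\le8\Lambda$, so

$$|\Delta_{ve}|\le3\cdot12^D\mu_e/n_v\le24^D\mu_e/n_v .$$

Thus $(\nu,g^0+\tau\Delta)$ satisfies (10) for $|\tau|\le\tau_0$. By (11), we may take $M_1=Cn_-\tau_0^{-l}$.

*Condition (ii).* Let $\nu=\mu+h$ with $\|h\|_1\le\rho$. The bounds on $\gamma_D$ and $\gamma_D'$ give

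$$\sum_{e\ni v}|\Delta_{ve}|\le\frac{(1+D)12^D}{4\Lambda}\sum_{e\ni v}|h_e|\le\frac{24^D}{4\Lambda}\sum_{e\ni v}|h_e| .$$

For $|\tau|\le\tau_0$, condition (9) holds, and (12) yields $|P_l(\nu,g^0+\tau\Delta)-P_l(\mu,g^0)|\le C\rho$. So we may take $M_2=C\tau_0^{-l}$.

Finally, $\tau_0^{-2l}\le r_1^{-2l_0}\,24^{(\log N)/15}\le(\log N)^CN^{0.22}$. By Lemma A.3, $\hat Q_l$ has variance at most $C|V_-|N^{1/4}$. The standard deviation of (6) is therefore at most

$$C\big(\sqrt N+|V_-|^{1/2}N^{1/8}\big)\le C\big(\sqrt N+|V_-|/\log N\big).$$

**Step 5: uniformity in $w$.** The function $\hat S(w)-\mathbb E\hat S(w)$ is entire, and Step 4 holds throughout the complex $r$-neighborhood of $[-B,B]^L$. By the mean value inequality on polydiscs, the supremum of its squared modulus over $[-B,B]^L$ is at most $(\pi r^2)^{-L}$ times the integral of its squared modulus over that neighborhood. Taking expectations and adding the bias proves the required bound for every local statistic. Taking real parts and truncating can only reduce the error.

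**Step 6: the last term of (3).** Apply the same construction to the hospitals with $\kappa_y\ne1$, using $f_{xy}\equiv0$, $f_{y0}=e^{2\theta_y}$, and $1$ in place of $\kappa_y$ in the equations. At a base point, (7) separates into the equations

$$b_y\theta_y+t_y\Big(\frac{\mu_{y0}}{n_y}e^{2\theta_y}-1\Big)=0 .$$

By Assumption 3, each has a unique root, which lies in $[0,\frac12\log(1/\delta)]$. The operator (8), now with $\varphi_{xy}=0$, is diagonal with entries at least $\delta/\Gamma$. So the conclusions of Lemma A.1 hold, and the rest of the argument applies unchanged.

The undamped solution is $2\theta_y=\log(n_y/\mu_{y0})$. The last term of (3) is thus a local statistic of this system, with $F_e=2(\kappa_y-1)\theta_y$ for $e\ni y$ and $F_e=0$ on the other cells. Adding the estimators of the three terms gives $\hat W$. ∎

### A.4 Proof of Theorem 2, Part 1

Regional counts are less than $N$, so any cap above $N$ may be replaced by $N$. Since $\mu(w)$ maximizes surplus net of taxes,

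$$W(w')-W(w)\le w\cdot\big(R(w')-R(w)\big)\quad\text{for all }w,w'.\tag{13}$$

For a vector $R\in\mathbb R^L$, define

$$\ell(w,R)=\sum_z\Big[(\underline o_z-R_z)^++(R_z-\bar o_z)^++w_z^+(\bar o_z-R_z)^++w_z^-(R_z-\underline o_z)^+\Big].$$

Taking $w'=w^*$ in (13) shows that $\operatorname{Reg}(w)\le\ell(w,R(w))$. Also $\ell(w^*,R(w^*))=0$, and $\ell$ is $(1+B)$-Lipschitz in $R$ for $w\in[-B,B]^L$. Let $\hat w$ minimize $\ell(w,\hat R(w))$ over this cube. Then

$$\operatorname{Reg}(\hat w)\le2(1+B)\sup_{w\in[-B,B]^L}\|\hat R(w)-R(w)\|_1,\tag{14}$$

and Theorem 1 gives the first claim.

Inequality (13) also yields

$$W(w^*)=\min_{w\in[-B,B]^L}\Big\{W(w)-w\cdot R(w)+\sum_z\big(w_z^+\bar o_z-w_z^-\underline o_z\big)\Big\},$$

with the minimum attained at $w^*$. Substituting $\hat W$ and $\hat R$ gives the second claim. Both objectives are Lipschitz in the floors, so floors estimated with expected error $O(\sqrt N)$ can be used as well. ∎

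### A.5 Proofs of Theorem 2, Part 2, and Theorem 3

We use two standard facts.

**Fact 1** (Timan 1963, §2.11.1; Wu and Yang 2016, 2019). *For $\omega>1$ and an integer $D\ge1$, there are random variables $\Xi_0,\Xi_1\in[-1,1]$ with equal moments up to order $D$ such that*

$$\mathbb E\frac1{\omega+\Xi_1}-\mathbb E\frac1{\omega+\Xi_0}=\frac{2\big(\omega-\sqrt{\omega^2-1}\big)^D}{\omega^2-1}.$$

The right side is twice the error of the best uniform approximation of $1/(\omega+t)$ on $[-1,1]$ by polynomials of degree $D$.

**Fact 2.** *Suppose two random vectors of Poisson means have coordinate sums at most $\bar m\le D/(4e)$ and equal mixed moments up to total order $D$. Then the two mixtures of independent Poisson counts are within $(2e\bar m/D)^D$ in total variation.*

To see this, expand the Poisson probabilities as power series in the means. The terms of degree at most $D$ cancel. Summed over all outcomes, the terms of degree $j$ have total absolute value at most $(2\bar m)^j/j!\le(2e\bar m/j)^j$. Sum over $j>D$.

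**Island markets.** Let $\kappa\equiv1$, and put all hospitals in one region with a floor $\underline o$ and no cap. An *island* $(m,u)$, with $u\ge m>0$, is a school and a hospital that match only with each other, with $\mu_{xy}=m$ and $\mu_{x0}=\mu_{y0}=u$. Islands satisfy Assumption 3. By (1), the number of matches on an island under tax $w$ is

$$\psi(m,u)=\frac{\beta m(m+u)}{u+\beta m},\qquad\beta=e^{-w/2}.$$

This is decreasing in $w$. On $[-B,0]$, we have $m\le\psi\le\beta m$ and $-\partial\psi/\partial w\ge m/(4\beta)$. Put $w_0=-B/2$ and $c_*=Be^{-B/2}/16$. From now on, $\beta$ and $\psi$ are evaluated at $w_0$, so $\beta>1$.

**Lemma A.4.** *Consider two priors on island markets with the same types, whose laws for the observed table are within $1/2$ in total variation. Suppose that, with probability at least $0.9$ under each prior, $\sum_e\mu_e\le N$ and*

$$\Delta\le\pm\big(R(w_0)-\underline o\big)\le c_*\sum_{x,y}\mu_{xy},$$

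*where $\Delta>0$ and the sign is $+$ for one prior and $-$ for the other. Then every rule has expected regret at least $c\Delta$ in some market, drawn from one of the priors, that satisfies Assumptions 1–4.*

*Proof.* On the stated event, the bound on $\partial\psi/\partial w$ gives $w^*\in[-3B/4,-B/4]$ with $R(w^*)=\underline o$. This policy is optimal, so Assumption 4 holds.

Under the sign $-$, any $\hat w>w_0$ misses the floor by at least $\Delta$. Under the sign $+$, any $\hat w\le w_0$ has $R(\hat w)\ge\underline o+\Delta$. Then (13), with $(w,w')=(w^*,\hat w)$, gives $W(w^*)-W(\hat w)\ge B\Delta/4$.

By the total variation bound, the probabilities of these two choices of $\hat w$, each under its prior, sum to at least $1/2$. Intersecting with the stated events leaves a sum of at least $0.3$. Hence, in some market in one of those events, regret is at least $\min\{1,B/4\}\Delta$ with probability at least $0.15$. ∎

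In each construction below, $\underline o$ is the midpoint of the two prior means of $R(w_0)$, and $\Delta$ is a quarter of the distance between them.

**The term $\sqrt N$.** Take one island with $m+u=N/3$, and either $m=N/6$ or $m=N/6-\sqrt N/10$. The Kullback–Leibler divergence of the second law from the first is at most $3(N/100)/(N/6)=0.18$. By Pinsker's inequality, total variation is at most $0.3$. With $m+u$ fixed, $d\psi/dm\in[1/\beta,\beta]$. Lemma A.4 therefore applies with $\Delta$ of order $\sqrt N$.

**The term $K/\log N$.** We may assume $K\ge\sqrt N\log N$. Put

$$D=\lceil3\log N\rceil,\qquad m=\frac1{100D},\qquad\omega=1+\frac{2+\beta}{D^2}.$$

Take $\Xi_i$ from Fact 1, and let $U_i=m\big(1+D^2(1+\Xi_i)\big)$. Given $U_i$, let $\tilde U_i$ equal $U_i$ with probability $m/U_i$, and zero otherwise. Then $\mathbb E\tilde U_i^{\,j}=m\,\mathbb EU_i^{\,j-1}$ for $j\ge1$. So $\tilde U_0$ and $\tilde U_1$ have mean $m$ and equal moments up to order $D$.

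Under prior $i$, the market has one island $(N/6,N/6)$ and

$$I=\min\{\lfloor K/2\rfloor-1,\ \lfloor c_1N/m\rfloor\}$$

independent islands distributed as $(m,m+\tilde U_i)$, where $c_1$ is a small constant. There are at most $K$ types. Moreover $I\to\infty$, and $mI$ is of order $K/\log N$.

The three means on a small island are affine in $\tilde U_i$ and sum to at most $9mD^2\le D/(4e)$. By Fact 2, the laws of the table are within $I\,2^{-D}=o(1)$ in total variation.

Direct calculation gives

$$\psi(m,m+t)-\psi(m,m)=\frac{\beta(\beta-1)}{1+\beta}\cdot\frac{mt}{t+(1+\beta)m},$$

and hence

$$\mathbb E\,\psi(m,m+\tilde U_i)-\psi(m,m)=\frac{\beta(\beta-1)\,m}{(1+\beta)D^2}\;\mathbb E\frac1{\omega+\Xi_i}.$$

Here $(\omega-\sqrt{\omega^2-1})^D$ tends to a positive constant, and $\omega^2-1$ is of order $D^{-2}$. By Fact 1, the two prior means of $R(w_0)$ differ by at least $cmI$. Each standard deviation is at most $\beta m\sqrt I$. Chebyshev's inequality gives the separation in Lemma A.4 with probability tending to one.

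Also, $|R(w_0)-\underline o|\le\beta mI\le c_*N/6$ for small $c_1$. The small islands have expected total mass $5mI\le5c_1N$. If $c_1\le1/200$, Markov's inequality gives $\sum_e\mu_e\le N$ with probability at least $0.95$.

Lemma A.4 now gives regret at least $cK/\log N$. Taking the larger of the two lower bounds proves part 2 of Theorem 2. ∎

**Proof of Theorem 3.** Write $d=d_N$. Fix a small $\epsilon'>0$, and apply Fact 1 with $D=\lceil\epsilon'\log N\rceil$ and $\omega=2+6/(\beta-1)$. Under prior $i$, take $I=\lfloor N/(2d)\rfloor$ independent islands with

$$m=d(2+\Xi_i)/6,\qquad u=d-m .$$

Every margin equals $d$, the total mass is at most $N$, and $\sum_{x,y}\mu_{xy}\ge cN$. On each island,

$$\psi=\frac{\beta d}{\beta-1}-\frac{6\beta d}{(\beta-1)^2}\cdot\frac1{\omega+\Xi_i}.$$

By Fact 1, the distance between the prior means of $R(w_0)$ is of order $N^{1-\epsilon'c_2}$, where $c_2=\log(\omega+\sqrt{\omega^2-1})$. Choose $\epsilon'$ so that $\epsilon'c_2<\min\{\epsilon,1/4\}$. This distance is $o(N)$, and it dominates the standard deviations, which are $O(\sqrt{Nd})$.

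Since $d/D\to0$, Fact 2 bounds total variation by $I(4ed/D)^D=o(1)$. Lemma A.4 gives regret at least $cN^{1-\epsilon'c_2}$, which exceeds $N^{1-\epsilon}$ for large $N$. ∎

### A.6 Proof of Corollary 1

Necessity follows from part 2 of Theorem 2, applied with $K=\min\{K_N,\lfloor N\log N\rfloor\}$. For sufficiency, let $C_B$ and $c_B$ denote constants that depend only on $B$.

When $\kappa\equiv1$ and $w\in[-B,B]^L$, the solution of (2) satisfies $\|\theta\|_\infty\le B/2$ without Assumption 3. Indeed, suppose the largest of the numbers $\theta_x$ and $-\theta_y$ exceeds $B/2$. If a school attains it, all its cells have $f_e\ge1$ and its unmatched cell has $f_e>1$. If a hospital attains it, the reverse inequalities hold. Either case contradicts (2). The same argument applies to the numbers $-\theta_x$ and $\theta_y$.

Choose any $\delta\in(0,1/2]$. Independently with probability $\delta$, relabel each observation in a cell $xy$ as an observation in $x0$. The result is a Poisson table whose mean $\mu'$ has the same total mass, satisfies Assumption 3, and has $\|\mu-\mu'\|_1\le2\delta N$.

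Let $\theta$ and $\theta'$ solve (2) for $\mu$ and $\mu'$. They minimize $G_\mu$ and $G_{\mu'}$, where

$$G_\mu(\theta)=\sum_{x,y}\mu_{xy}\big(f_{xy}-\sigma_{xy}(\theta)\big)+\frac12\sum_v\mu_{v0}\big(f_{v0}-\sigma_{v0}(\theta)\big).$$

Taylor's theorem at $\theta$ and the inequality $G_{\mu'}(\theta')\le G_{\mu'}(\theta)$ give

$$c_B\sum_e\mu_e\,\sigma_e(\theta'-\theta)^2\le G_\mu(\theta')-G_\mu(\theta)\le C_B\|\mu-\mu'\|_1 .$$

By the Cauchy–Schwarz inequality, the regional counts of the two markets differ by at most $C_B\sqrt\delta\,N$ in $\|\cdot\|_1$, uniformly in $w$.

Apply Theorem 1 to the relabeled table and use the resulting $\hat R$ in (14). Expected regret is at most

$$C_B\sqrt\delta\,N+C(\delta,B,L)\big(\sqrt N+K_N/\log N\big).$$

If $K_N=o(N\log N)$, letting $\delta$ tend to zero sufficiently slowly makes this $o(N)$. ∎
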